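\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Filtering of Unimodal Maps with Heteroscedastic Noises:\\ a Short Proof of Stability under a Local Mixing Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the filtering theorem of Lillo, Marmi, Tanzi and Vaienti for unimodal maps with heteroscedastic dynamical and observational noises. In their stationary ergodic setting and under their local mixing assumption, the filter has a unique equivariant probability measure, which is absolutely continuous. After an almost surely finite time, this measure attracts every prior compatible with the observations exponentially fast in the Hilbert metric. The proof rests on one inequality for the $2\times2$ determinants of two unnormalized filters, obtained by induction. It uses no contraction theorem for cones and no compactness.
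\end{abstract}

\section{Introduction}

A filter estimates the present state of a system from a noisy record of its past. It must be started from a prior, usually a guess, and one would like the influence of that guess to fade as the record grows. Lillo, Marmi, Tanzi and Vaienti \cite{LMTV} studied this question for a unimodal map subject to two bounded, state dependent noises, one acting on the dynamics and the other on the observations. Their \emph{Main Assumption}, recalled in Section \ref{sec:main}, is a local mixing condition. Roughly, the transition density and the likelihood are bounded, and with positive probability two consecutive observations confine the state to two sets between which the transition density is bounded below. Their main result \cite[Proposition 2.7]{LMTV} says that the filtering cocycle over the stationary ergodic process then has a unique absolutely continuous equivariant probability measure. Their Definition 2.1 also asks that this measure attract priors exponentially fast in the Hilbert projective metric.

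We prove existence, uniqueness and exponential attraction under the same hypotheses. The attraction needs two qualifications. The prior must be compatible with the observations, since otherwise the filter is undefined. Moreover the bound in the Hilbert metric starts at a random time, and Section \ref{sec:wait} shows that it cannot in general hold for all times.\\

The idea is the following. Doeblin's classical argument subtracts a constant from a Markov kernel, which changes nothing when the kernel acts on a function of zero integral. The difference of two unnormalized filters $u,v$ need not have zero integral, but the determinant
\[
u(x)v(x')-v(x)u(x')
\]
always does. Doeblin's subtraction shows that, each time the local mixing occurs, the bound on this determinant relative to its first term improves by a fixed factor. One integration then compares the two filters pointwise. As for the equivariant measure, it need not be constructed: it is the law of the present state given all past observations.\\

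The proof in \cite{LMTV} combines Birkhoff's contraction theorem \cite{Bir}, estimates on random cones and a compactness argument. The Hilbert metric was brought into filtering by Atar and Zeitouni \cite{AZ1}; see \cite{BO} for bounded observational noise and \cite{BDM} for random chaotic maps. Birkhoff's theorem has elementary proofs, recently \cite{CF,Kri}, which pass through an optimization problem. It can also be replaced by Hopf's estimate on the oscillation of the quotient $u/v$ \cite{Hopf}, once that quotient has been shown to be bounded. Another route builds the chain conditioned on the observations and estimates its Dobrushin coefficients, which gives bounds in total variation \cite{DG,CMR}. None of these steps is needed below.

The work closest to ours is that of Douc, Fort, Moulines and Priouret \cite{DFMP} and of Douc, Gassiat, Landelle and Moulines \cite{DGLM}, which follows Kleptsyna and Veretennikov \cite{KV}. The use of two copies of the chain, the splitting of their product kernel and our constant $1-c^4$ are theirs. They expand over the trajectories of the pair and obtain an estimate in total variation. Our contribution is the pointwise inequality \eqref{eq:det}. It reproduces itself from one step to the next, so no expansion is required, and it is strong enough to control the Hilbert metric. Exterior products of two filters appear already in \cite{AZ2}, and conditioning on the infinite past is classical \cite{Kun}.\\

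{\bf Plan of the paper.} We close this introduction with a description of the model. Section \ref{sec:filt} contains the whole proof, for a general stationary ergodic hidden Markov model on an interval. There we make explicit a nondegeneracy condition left implicit in \cite{LMTV}. Section \ref{sec:model} checks that this condition is automatic in the model, and explains the random waiting time.

\subsection{The model}\label{sec:intro-model}
In \cite{LMTV} the state and the observation take values in $I=[-\Gamma,1]$, with $\Gamma>0$, and satisfy
\begin{equation}\label{eq:model}
X_{n+1}=T(X_n)+\sigma(X_n)\eta_n,\qquad Z_n=X_n+s(X_n)\epsilon_n .
\end{equation}
Here $T$ is unimodal, and $(\eta_n)$, $(\epsilon_n)$ are independent i.i.d.\ sequences. The law of $\epsilon_n$ has a density $\psi$ vanishing outside $[-1,1]$, and $s$ is Lipschitz with $0<s<\Gamma/2$. Hence, given $X_n=x$, the observation has density
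\[
g(z,x)=\frac1{s(x)}\,\psi\Big(\frac{z-x}{s(x)}\Big).
\]
The chain $(X_n)$ has a transition density $p(x,y)$. Under the standing assumptions of \cite[Section 1.2]{LMTV} it has a unique stationary measure $\mu$, which is absolutely continuous and supported in $[-\Gamma/2,1-\Gamma/2]$; see \cite{LLMSV}. The chain $(X_n,Z_n)$ therefore also has a unique stationary law, and its stationary version is ergodic.

\section{Filtering via determinants}\label{sec:filt}

\subsection{The cocycle}
Let $I$ be a compact interval and $(X_n,Z_n)_{n\in\Z}$ a stationary ergodic process in $I\times I$. We assume that $(X_n)$ is a Markov chain with transition density $p$ and that, given the chain, the $Z_n$ are independent with densities $g(\cdot,X_n)$. Both $p$ and $g$ are bounded Borel functions. We write $\PP$ for the law of the process, $\omega=(x_n,z_n)_{n\in\Z}$ for a realization, $S$ for the left shift and $\mu_Z$ for the law of $Z_0$. The support of $g(z,\cdot)$ is called $J_z$. Absolutely continuous measures are identified with their densities, and inequalities between densities hold almost everywhere.

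For a finite measure $\nu$ on $I$ and an observation $z$, put
\[
\cL_z\nu(y)=g(z,y)\int p(x,y)\,d\nu(x),\qquad
\cP_z\nu=\frac{\cL_z\nu}{\int\cL_z\nu(y)\,dy}.
\]
The filtering cocycle is\footnote{We index it as in the proof of \cite[Proposition 2.7]{LMTV}. The definition given there has $z_0$ in place of $z_1$. Replacing a family $\nu_\omega$ by $\nu_{S^{-1}\omega}$ passes from our convention to that one.}
\[
\cP^n_\omega=\cP_{z_n}\circ\dots\circ\cP_{z_1}.
\]
By linearity, $\cP^n_\omega\nu$ is the normalization of $\cL_{z_n}\cdots\cL_{z_1}\nu$. It is defined exactly when that function is not almost everywhere zero. A \emph{prior} is any probability measure on $I$.

\begin{definition}
A family $(\nu_\omega)$ of probability measures on $I$ is \emph{equivariant} if, for almost every $\omega$, the measure $\cP_{z_1}\nu_\omega$ is defined and equals $\nu_{S\omega}$.
\end{definition}

We measure the distance between two probability densities by $d_{TV}(u,v)=\sup_A|\int_A(u-v)|$ and by the Hilbert metric
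\[
\Theta(u,v)=\log\big[\beta(u,v)\beta(v,u)\big]\in[0,\infty],\qquad
\beta(u,v)=\inf\{t>0:\ v\le tu\}.
\]

\subsection{Comparison of two filters}
Fix $c\in(0,1)$ such that $p,g\le c^{-1}$, and put $\rho=1-c^4$. Call a pair of observations $(z,z')$ \emph{good} if
\[
p(x,y)\ge c\quad\text{for almost every $(x,y)$ such that } g(z,x)\,g(z',y)>0 .
\]
By Fubini's theorem the good pairs form a Borel set. Let $k_n(\omega)$ be the number of good pairs among $(z_1,z_2),\dots,(z_{n-1},z_n)$.

\begin{lemma}\label{lem:comp}
For every $\omega$, every $n\ge1$ and all priors $\nu,\nu'$ on which $\cP^n_\omega$ is defined,
\[
\cP^n_\omega\nu'\ \ge\ \big(1-\rho^{k_n(\omega)}\big)\,\cP^n_\omega\nu .
\]
\end{lemma}

\begin{proof}
Let $u_j=\cL_{z_j}\cdots\cL_{z_1}\nu$ and $v_j=\cL_{z_j}\cdots\cL_{z_1}\nu'$. We show by induction that
\begin{equation}\label{eq:det}
D_j(x,x'):=u_j(x)v_j(x')-v_j(x)u_j(x')\ \le\ \rho^{k_j}\,u_j(x)v_j(x').
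\end{equation}
This is obvious for $j=1$, since $k_1=0$. To pass from $j$ to $j+1$, set $b=c^2$ if $(z_j,z_{j+1})$ is good and $b=0$ otherwise. Write $w=g(z_{j+1},y)g(z_{j+1},y')$. Since $\iint D_j=0$, the constant $b$ can be subtracted at no cost:
\begin{align*}
D_{j+1}(y,y')&=w\iint D_j(x,x')\,\big[p(x,y)p(x',y')-b\big]\,dx\,dx'\\
&\le\rho^{k_j}\,w\iint u_j(x)v_j(x')\,\big[p(x,y)p(x',y')-b\big]\,dx\,dx'\\
&\le\rho^{k_{j+1}}\,u_{j+1}(y)v_{j+1}(y').
\end{align*}
Indeed, only points where $w\,g(z_j,x)g(z_j,x')>0$ contribute, and there the bracket is almost everywhere nonnegative; this gives the first inequality. The second holds because $p\le c^{-1}$, so that for a good pair the bracket is at most $\rho\,p(x,y)p(x',y')$.

For $j=n$, inequality \eqref{eq:det} reads $v_n(x)u_n(x')\ge(1-\rho^{k_n})u_n(x)v_n(x')$. Integrate in $x'$ and divide by $\int u_n\int v_n$.
\end{proof}

The priors play symmetric roles. With $k=k_n(\omega)$, the definitions of the two distances therefore give
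\begin{equation}\label{eq:dist}
d_{TV}(\cP^n_\omega\nu,\cP^n_\omega\nu')\le\rho^k,\qquad
\Theta(\cP^n_\omega\nu,\cP^n_\omega\nu')\le-2\log(1-\rho^k)\le 2c^{-4}\rho^k,
\end{equation}
where the last inequality requires $k\ge1$.

\subsection{Main result}\label{sec:main}

{\bf Main Assumption} (\cite{LMTV}). There exist $c\in(0,1)$ and a set $I'\subset I$ with $\mu_Z(I')>0$ such that, for $\mu_Z$-almost every $z\in I'$, one can find nontrivial intervals $F'_z\subset F_z\subset I$ with the following properties:
\begin{itemize}
\item[1)] $p(x,y)>c$ for almost every $x\in J_z$ and all $y\in F_z$;
\item[2)] if $z'\in F'_z$, then $J_{z'}\subset F_z$ and $g(z',\cdot)>c$ on $J_{z'}$;
\item[3)] $p$ and $g$ are everywhere smaller than $c^{-1}$.
\end{itemize}
In 2) we require $\Leb(J_{z'})>0$, so that the condition is not vacuous. For the model of \cite{LMTV} this is no additional hypothesis, by Lemma \ref{lem:nd}.\\

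Let $\hat\mu_\omega$ be a regular conditional law of $X_0$ given $(Z_j)_{j\le0}$, and let $\gamma$ be the probability that $(Z_0,Z_1)$ is good.

\begin{proposition}\label{prop:main}
Suppose that the stationary ergodic process above satisfies the Main Assumption. Then:
\begin{itemize}
\item[(i)] The family $(\hat\mu_\omega)$ is equivariant, and almost surely $\hat\mu_\omega$ has a density supported in $J_{z_0}$.
\item[(ii)] Every equivariant family coincides with $(\hat\mu_\omega)$ almost surely.
\item[(iii)] We have $\gamma>0$. For every $\lambda\in(\rho^\gamma,1)$ and almost every $\omega$ there is $N(\omega)<\infty$ such that, for all $n\ge N(\omega)$,
\[
\Theta\big(\cP^n_{S^{-n}\omega}\nu,\ \hat\mu_\omega\big)\le\lambda^n
\qquad\text{and}\qquad
\Theta\big(\cP^n_{\omega}\nu,\ \hat\mu_{S^n\omega}\big)\le\lambda^n .
\]
Each bound holds for all priors $\nu$ for which its left side is defined.
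\end{itemize}
\end{proposition}

\begin{proof}
Given $(X_j,Z_j)_{j\le0}$, the pair $(X_1,Z_1)$ has density $(y,z)\mapsto p(X_0,y)g(z,y)$. Given only $(Z_j)_{j\le0}$, it therefore has density $(y,z)\mapsto\cL_z\hat\mu_\omega(y)$, and $Z_1$ has density
\[
q_\omega(z)=\int\cL_z\hat\mu_\omega(y)\,dy .
\]
In particular $q_\omega(z_1)>0$ almost surely. By Bayes' formula, the law of $X_1$ given $(Z_j)_{j\le1}$ is $\cP_{z_1}\hat\mu_\omega$. By stationarity it is also $\hat\mu_{S\omega}$. This proves (i), since $\hat\mu_\omega=\cP_{z_0}\hat\mu_{S^{-1}\omega}$ has a density containing the factor $g(z_0,\cdot)$.

For almost every $\omega$ with $z_0\in I'$ and every $z\in F'_{z_0}$, conditions 1) and 2) show that $(z_0,z)$ is good and, together with (i), that $q_\omega(z)\ge c^2\Leb(J_z)>0$. On the event $\{Z_0\in I'\}$, the conditional probability that $(Z_0,Z_1)$ is good is thus at least $\int_{F'_{z_0}}q_\omega>0$. Hence $\gamma>0$. The ergodic theorem, applied to $S$ and to $S^{-1}$, gives almost surely
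\begin{equation}\label{eq:freq}
k_n(\omega)/n\to\gamma,\qquad k_n(S^{-n}\omega)/n\to\gamma .
\end{equation}

Outside a shift invariant null set we have $\hat\mu_\omega=\cP^n_{S^{-n}\omega}\hat\mu_{S^{-n}\omega}$ and $\hat\mu_{S^n\omega}=\cP^n_\omega\hat\mu_\omega$ for all $n$. So (iii) follows from \eqref{eq:dist} and \eqref{eq:freq}. Finally, any equivariant family satisfies $\nu_\omega=\cP^n_{S^{-n}\omega}\nu_{S^{-n}\omega}$ almost surely for all $n$. By (iii), $\Theta(\nu_\omega,\hat\mu_\omega)=0$, which proves (ii).
\end{proof}

\begin{remark}
The total mass of $\cL_{z_n}\cdots\cL_{z_1}\nu$ is the integral against $\nu$ of a nonnegative function independent of $\nu$, and it is almost surely positive for $\nu=\hat\mu_\omega$. Hence $\cP^n_\omega\nu$ is defined for all $n$ whenever $\hat\mu_\omega\ll\nu$. This includes every prior with a density positive on $J_{z_0}$.
\end{remark}

\begin{remark}
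The estimates of \cite{LMTV} give the factor $1-c^8$ for each contracting step, and ours give $1-c^4$. We make no claim of optimality: the sharp form of Birkhoff's theorem gives $(1-c^2)/(1+c^2)$.
\end{remark}

\section{Two points about the model}\label{sec:model}

\subsection{Nondegeneracy of the likelihood}

\begin{lemma}\label{lem:nd}
In the model of Section \ref{sec:intro-model}, condition 1) implies that $\Leb(J_{z'})>0$ for $\mu_Z$-almost every $z\in I'$ and all $z'\in F_z$.
\end{lemma}

\begin{proof}
The density of $\mu_Z$ is $z\mapsto\int g(z,x)\,d\mu(x)$, so $\mu(J_z)>0$ for $\mu_Z$-almost every $z$. By stationarity and 1), the density of $\mu$ is at least $c\,\mu(J_z)$ on $F_z$. Hence $F_z\subset\supp\mu\subset[-\Gamma/2,1-\Gamma/2]$. For $z'\in F_z$, the Lipschitz map $x\mapsto(z'-x)/s(x)$ is larger than $1$ at $x=-\Gamma$ and smaller than $-1$ at $x=1$. It therefore sends $\{g(z',\cdot)>0\}$ onto $\{\psi>0\}$, which has positive measure. Since Lipschitz maps send null sets to null sets, the claim follows.
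\end{proof}

\subsection{The waiting time}\label{sec:wait}
Definition 2.1 of \cite{LMTV} asks for a bound $C\lambda^n$ in the Hilbert metric at every time $n$. By \eqref{eq:dist} and \eqref{eq:freq}, such a bound holds with $C=C(\omega)$ for all $n$ such that $k_n(S^{-n}\omega)\ge1$. In total variation it holds for all $n\ge1$. Before the first good pair, however, the Hilbert distance can be infinite.

To see this, let $\sigma$ and $s$ in \eqref{eq:model} be constant, with dynamical noise uniform on $[-a,a]$ and observational noise uniform on $[-r,r]$. Let $T$ be Lipschitz and strictly monotone on each side of its maximum. If $r\le a/4$ and $r\operatorname{Lip}(T)\le a/2$, the Main Assumption holds with
\[
F_z=[T(z)-a/2,\,T(z)+a/2],\qquad F'_z=[T(z)-a/4,\,T(z)+a/4].
\]
Choose $x_*\in\supp\mu$ different from the turning point. With positive probability, $z_{-1}$ and $z_0$ are as close as we wish to $x_*$ and to $T(x_*)+a$ respectively. Let $\nu$ be uniform on a short interval $U\subset J_{z_{-1}}$ near $x_*$. The support of $\cP_{z_0}\nu$ then has right endpoint $\sup T(U)+a$, which varies with $U$. Two densities with different supports are at infinite Hilbert distance, so they cannot both be at finite distance from $\hat\mu_\omega$. Thus, with positive probability, no finite $C$ works at $n=1$, and the waiting time in Proposition \ref{prop:main}(iii) cannot be removed.

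\begin{thebibliography}{10}

\bibitem{AZ1}
R.~Atar and O.~Zeitouni.
\newblock Exponential stability for nonlinear filtering.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33(6):697--725, 1997.

\bibitem{AZ2}
R.~Atar and O.~Zeitouni.
\newblock Lyapunov exponents for finite state nonlinear filtering.
\newblock {\em SIAM Journal on Control and Optimization}, 35(1):36--55, 1997.

\bibitem{Bir}
G.~Birkhoff.
\newblock Extensions of Jentzsch's theorem.
\newblock {\em Transactions of the American Mathematical Society}, 85:219--227, 1957.

\bibitem{BDM}
J.~Br\"ocker and G.~Del~Magno.
\newblock Asymptotic stability of the optimal filter for random chaotic maps.
\newblock {\em Nonlinearity}, 30:1809, 2017.

\bibitem{BO}
A.~Budhiraja and D.~Ocone.
\newblock Exponential stability of discrete-time filters for bounded observation noise.
\newblock {\em Systems \& Control Letters}, 30:185--193, 1997.

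\bibitem{CMR}
O.~Capp\'e, E.~Moulines, and T.~Ryd\'en.
\newblock {\em Inference in Hidden Markov Models}.
\newblock Springer, New York, 2005.

\bibitem{CF}
S.~N. Cohen and E.~Fausti.
\newblock Hyperbolic contractivity and the Hilbert metric on probability measures.
\newblock arXiv:2309.02413.

\bibitem{DG}
P.~Del~Moral and A.~Guionnet.
\newblock On the stability of interacting processes with applications to filtering and genetic algorithms.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 37(2):155--194, 2001.

\bibitem{DFMP}
R.~Douc, G.~Fort, E.~Moulines, and P.~Priouret.
\newblock Forgetting the initial distribution for hidden Markov models.
\newblock {\em Stochastic Processes and their Applications}, 119(4):1235--1256, 2009.

\bibitem{DGLM}
R.~Douc, E.~Gassiat, B.~Landelle, and E.~Moulines.
\newblock Forgetting of the initial distribution for nonergodic hidden Markov chains.
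\newblock {\em Annals of Applied Probability}, 20(5):1638--1662, 2010.
\newblock See also Proposition 2 of the preprint by the last three authors, arXiv:0810.2123.

\bibitem{Hopf}
E.~Hopf.
\newblock An inequality for positive linear integral operators.
\newblock {\em Journal of Mathematics and Mechanics}, 12:683--692, 1963.

\bibitem{KV}
M.~L. Kleptsyna and A.~Yu. Veretennikov.
\newblock On discrete time ergodic filters with wrong initial data.
\newblock {\em Probability Theory and Related Fields}, 141:411--444, 2008.

\bibitem{Kri}
E.~Kritchevski.
\newblock Alignment in products of positive matrices and Birkhoff's contraction formula: an elementary direct derivation.
\newblock arXiv:2512.10872.

\bibitem{Kun}
H.~Kunita.
\newblock Asymptotic behavior of the nonlinear filtering errors of Markov processes.
\newblock {\em Journal of Multivariate Analysis}, 1:365--393, 1971.

\bibitem{LLMSV}
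F.~Lillo, G.~Livieri, S.~Marmi, A.~Solomko, and S.~Vaienti.
\newblock Unimodal maps perturbed by heteroscedastic noise: an application to financial systems.
\newblock {\em Journal of Statistical Physics}, 190:156, 2023.

\bibitem{LMTV}
F.~Lillo, S.~Marmi, M.~Tanzi, and S.~Vaienti.
\newblock Filtering and statistical properties of unimodal maps perturbed by heteroscedastic noises.
\newblock arXiv:2411.13939.

\end{thebibliography}

\end{document}
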